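# Towards a Sharp Theory of Stability Selection: Investigation on Sampling and Voting in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability selection refits the Lasso with random penalties on random subsamples and keeps the variables that win a vote. Meinshausen and Bühlmann (2010) proved that it can recover a $k$-sparse support without the irrepresentable condition. Their guarantee needs sparse eigenvalues of order $k^2$ and coefficients of size $k^{5/2}\sigma\sqrt{\log d/n}$. This paper determines what the method actually needs. Sparse eigenvalues of order $k$ and coefficients of size $k^{1/2}\sigma\sqrt{\log d/n}$ suffice when the penalties vary by a factor of order $k^{1/2}$. At constant signal strength, this lowers the sample size from $k^5\log d$ to $k\log d$. Both factors $k^{1/2}$ are necessary on a well-conditioned Gaussian design, for every regularization level and every mildly normalized penalty distribution, even with $d^{ck}$ refits. On the same design, majority vote and every other fixed threshold below one fail.

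## 1 Introduction

A common way to improve an unreliable procedure is to randomize it, run it many times, and vote. In variable selection, the standard form of this recipe is stability selection (Meinshausen and Bühlmann, 2010). Its base procedure is the Lasso, which finds the correct support essentially only under the irrepresentable condition (Zhao and Yu, 2006). The main theoretical argument for randomizing the penalties is that voting then removes this condition.

The known guarantee is expensive. With $n$ observations, $d$ variables, sparsity $k$ and noise level $\sigma$, Theorem 2 of Meinshausen and Bühlmann (2010) controls eigenvalues on all sets of order $k^2$ variables. It takes $\lambda\gtrsim k\sigma\sqrt{\log d/n}$ and finds coefficients of size $k^{3/2}\lambda$. Those authors point out that their assumption is considerably stronger than the order-$k$ condition of Zhang and Huang (2008). The theorem also does not cover the recommended tuning, in which penalties vary by a constant factor and the voting threshold lies between $0.6$ and $0.9$. To our knowledge, it has remained open which of these gaps come from the analysis and which from the method.

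Our study is motivated by a parallel in the work of Chen, Lu, Wu and Zou (2025), who study test-time computing in transformers. In their sparse regression model, greedy decoding is trapped at a wrong support. Sampled decoding has a small chance of leaving each wrong state and stays at the correct one. Voting amplifies the resulting probability gap, whose size controls the number of samples. A similar pattern appears here, one variable at a time. We look for noise under which true variables almost always survive and each false variable has a rare way out. We then ask when any noise can create such a gap.

**Our contributions.**

- We show that stability selection, with its original two-point penalty distribution, recovers the support under a lower sparse eigenvalue condition of order $k$ and at signal strength $\sigma\sqrt{k\log d/n}$ (Theorem 4.1).
- We prove that this signal strength and our range of penalties are optimal up to constants, and that the exponent of $k$ in our number of runs is nearly optimal (Theorem 5.1).
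- We prove that no fixed voting threshold below one is consistent. We also show that the Bolasso of Bach (2008), applied directly in high dimension, keeps a false variable (Proposition 5.2).

The table gives orders of magnitude for well-conditioned designs, with $r$ any fixed positive integer.

| | Meinshausen and Bühlmann | Sufficient | Necessary |
|---|---|---|---|
| Order of sparse eigenvalues | $k^2$ | $k$ | $k$ (identifiability) |
| Signal, in units of $\sigma\sqrt{\log d/n}$ | $k^{5/2}$ | $k^{1/2}$ | $k^{1/2}$ |
| Largest over smallest penalty | $k$ | $k^{1/2}$ | $k^{1/2}$ |
| Number of runs | uses exact selection probabilities | $k^{1+1/r}\log d$ | $k$, when $n\asymp k\log d$ |

## 2 Related Works

**Voting for variable selection.** Bach (2008) intersects Lasso supports over bootstrap samples and proves consistency in fixed dimension. Bach (2009) reaches high dimension by adding a preliminary selection step. The closest work to ours is Meinshausen and Bühlmann (2010). Shah and Samworth (2013) sharpen its error control, bounding the number of selected variables that have low selection probability. More recent papers perturb the design (Nouraie et al., 2026), bound the sensitivity of selection probabilities (Craig et al., 2026), or prove stability of feature bagging (Ma and Sun, 2026). Our question is when the votes separate true variables from false ones.

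**Support recovery without the irrepresentable condition.** Thresholding the Lasso coefficients succeeds at signal strength $\sigma\sqrt{k\log d/n}$ (Meinshausen and Yu, 2009; Bickel et al., 2009). Updating the penalties sequentially from earlier fits succeeds at $\sigma\sqrt{\log d/n}$ (Zhang, 2013). We show that independent sampling and voting attains the first level and cannot attain the second.

**Theory for sampling and aggregation.** Chen et al. (2025) analyze multiplicative noise with averaging, and discrete sampling with majority vote. Our upper bound resembles their analysis in finding a rare escape event and turning its probability into a sampling budget. Our escape event is the one that clears an item in random group testing (Aldridge et al., 2019). The upper bound also uses the standard Lasso inequality and a transfer principle of Oliveira (2016). The lower bound uses a design of the type in Zhao and Yu (2006) and a random polytope estimate going back to Gluskin (1989).

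### 2.1 Preliminaries and Background

We observe $X\in\mathbb R^{n\times d}$ and
$$y=Xw^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n)\ \text{independent of }X,$$
where $\sigma>0$. The goal is to find $S=\operatorname{supp}(w^*)$, given that $|S|\le k$. We write $X_j$ for column $j$. For a set $I$ of rows, $X_I$, $X_{I,j}$ and $y_I$ are the restrictions to those rows.

## 3 Sampling and Voting for Sparse Regression

### 3.1 The Framework

Fix a regularization level $\lambda>0$, a distribution $\nu$ on $[0,1]$, and a subsample size $n_0\in[n/3,n]$. The usual choice is $n_0=\lfloor n/2\rfloor$.

**Definition 3.1 (Sampled run).** Independently of the data and of each other, draw a uniform set $I\subseteq[n]$ of size $n_0$ and weights $\xi_1,\dots,\xi_d\sim\nu$. Set $\ell_j=\lambda/\xi_j$ and compute any
$$\hat w\in\arg\min_w\ \frac1{2n_0}\|y_I-X_Iw\|_2^2+\sum_{j=1}^d\ell_j|w_j|.\tag{1}$$
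An infinite penalty forces $w_j=0$. The run *selects* $j$ if $\hat w_j\ne0$.

**Definition 3.2 (Vote).** Perform $N$ independent runs on the same data, and let $V_j$ be the fraction that select $j$. The output at threshold $\pi$ is $\hat S_\pi=\{j:V_j\ge\pi\}$.

This is stability selection with the randomized Lasso. Substituting $w_j=\xi_ju_j$ shows that a run is an ordinary Lasso with multiplicative noise on its coefficients.

A common factor in the weights can be absorbed into $\lambda$, so the lower bounds need a normalization. We call $\nu$ *admissible* if
$$\nu([1/2,1])\ge d^{-1/2}.$$
This covers plain subsampling ($\xi\equiv1$) and uniform weights on any $[\alpha,1]$. It also covers the two-point law $(1-q)\delta_1+q\delta_\alpha$ for every $\alpha\in[0,1]$ and $q\le1-d^{-1/2}$. The case $\alpha=0$ is feature subsampling.

### 3.2 Case Study 1: Rare and Strong Noise

For $\phi\in(0,1]$ and an integer $r\ge1$, we use
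$$\nu=(1-q)\delta_1+q\delta_\alpha,\qquad \alpha=\frac15\sqrt{\frac\phi k},\qquad q=\frac14k^{-1-1/r},\qquad \pi=1-\frac q2.\tag{2}$$
Call a variable *challenged* in a run if its weight is $\alpha$. We will show that a challenged false variable is rejected whenever no true variable is challenged. The true variables all survive as long as at most $r$ of them are challenged.

### 3.3 Case Study 2: A Design with One Decoy

Let $A=\{1,\dots,s\}$, and let $X_1,\dots,X_{d-1},Z$ be independent $\mathcal N(0,I_n)$ vectors. The instance $\mathcal P(s,a,b)$ is
$$X_d=\frac1{\sqrt2}\Big(Z+\frac1{\sqrt s}\sum_{j\in A}X_j\Big),\qquad y=b\sum_{j\in A}X_j+aX_{s+1}+\epsilon.\tag{3}$$
The rows of $X$ are i.i.d. Gaussian. Their covariance has unit diagonal and eigenvalues in $[1-2^{-1/2},1+2^{-1/2}]$. The *decoy*, variable $d$, has coefficient zero and correlation only $(2s)^{-1/2}$ with each variable in $A$.

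## 4 Analysis of Voting with Rare and Strong Noise

Let $m=\lceil1700\,rk/\phi^2\rceil$. A subsample $I$ is *good* if:

1. $\|X_{I,j}\|_2^2\le2n_0$ for every $j$;
2. $\|X_Iu\|_2^2\ge\phi n_0\|u\|_2^2$ for every $u$ with at most $m$ nonzero entries;
3. $\|X_I^\top\epsilon_I\|_\infty\le n_0\lambda/2$.

The design may be fixed or random. No irrepresentable condition or upper sparse eigenvalue bound is assumed. Proofs for this section are in Appendix A.

**Theorem 4.1 (Recovery by voting).** Use the parameters (2). Suppose that a random subsample is good with probability at least $1-\zeta$, over both the data and $I$. Then, with probability at least $1-16\zeta/q-(d+1)e^{-Nq/50}$,
$$\big\{j:|w_j^*|\ge21\,\phi^{-3/2}\sqrt{rk}\,\lambda\big\}\ \subseteq\ \hat S_\pi\ \subseteq\ S.$$

**Corollary 4.2 (Gaussian designs).** Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa I$ for some $\kappa>0$. Use (2) with $\phi=\kappa/4$ and $\lambda=12\sigma\sqrt{\log d/n_0}$. There is an absolute constant $C$ such that, if
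$$n\ge\frac{Crk\log d}{\kappa^2},\qquad \min_{j\in S}|w_j^*|\ge\frac{C\sigma}{\kappa^{3/2}}\sqrt{\frac{rk\log d}n},\qquad N\ge400\,k^{1+1/r}\log d,$$
then $\hat S_\pi=S$ with probability $1-O(1/d)$.

We make three remarks. (i) For constant $\kappa$, $r$ and signal-to-noise ratio per coefficient, $n\asymp k\log d$ observations suffice. The earlier guarantee requires $n\gtrsim k^5\log d$. (ii) The inclusion $\hat S_\pi\subseteq S$ needs no signal condition. (iii) Taking $r=\lceil\log(2k)\rceil$ gives $N=O(k\log d)$, at the cost of a factor $\log(2k)$ in the sample size.

## 5 Analysis of Voting on the Decoy Design

The tuning (2) differs from common practice: the penalties vary widely and the vote is nearly unanimous. Our second theorem shows that both features are forced, as is the signal condition. Proofs for this section are in Appendix B.

**Theorem 5.1 (Limits of voting).** Fix $\pi_0\in(0,1)$. There are constants $c,C>0$, depending only on $\pi_0$, with the following property. Suppose that
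$$k\ge C,\qquad Ck\log d\le n\le d^{1/4},\qquad b\ge\sigma\sqrt{n/(k\log d)}.\tag{4}$$
Take any $\lambda>0$, any admissible $\nu$ and any $n_0\in[n/3,n]$. In each case below, with probability at least $1/3$, no allowed threshold $\pi$ gives $\hat S_\pi=S$. All thresholds are allowed unless stated otherwise.

1. **Weak signal.** The instance is $\mathcal P(k-1,a,b)$ with $0<a\le c\sigma\sqrt{k\log d/n}$, and $N\le d^{ck}$.
2. **Mild noise.** The instance is $\mathcal P(k,0,b)$, the law $\nu$ is supported in $[C/\sqrt k,1]$, and $N\le d^{ck}$.
3. **Fixed threshold.** The instance is $\mathcal P(k,0,b)$, only thresholds $\pi\le\pi_0$ are allowed, and $N\le e^{ck}$.
4. **Few runs.** The instance is $\mathcal P(k,0,b)$, and $N\le ck^2\log d/n$.

The choices of $\lambda$ and $\nu$ may depend on every parameter of the instance, and the threshold may be chosen after seeing the votes. The theorem also holds when the votes are maximized over a fixed finite grid $\Lambda$ of regularization levels, with $N|\Lambda|$ replacing $N$ in the budgets.

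The mechanism behind the first case is as follows. Suppose $\lambda\le b$. The Lasso shrinks each strong coefficient, and the decoy adds up these errors into a score of order at least $\sqrt k\lambda$. Meanwhile, the many irrelevant variables absorb noise and force the residual to be small in proportion to $\lambda$. This caps the score of the weak variable at about $\lambda a/(\sigma\sqrt{\log d/n})$. Both bounds scale with $\lambda$, so decreasing $\lambda$ does not help.

The same mechanism applies to the bootstrap.

**Proposition 5.2 (Bolasso).** There are absolute constants $c,C>0$ such that the following holds on $\mathcal P(k,0,b)$ under (4). Fit the ordinary Lasso, with any $0<\lambda\le b$, to $N\le d^{ck}$ bootstrap resamples of the observations. With probability at least $1-d^{-ck}$, every fit selects the decoy.

We make two remarks. (i) For $C$ large, the instance $\mathcal P(k,0,b)$ satisfies the design and signal assumptions of Corollary 4.2 with $r=1$. The tuning (2) therefore solves the very instance on which the recommended tuning fails. (ii) On well-conditioned designs, $O(\log k)$ sequentially reweighted Lasso fits recover coefficients of size $\sigma\sqrt{\log d/n}$ (Zhang, 2013). By the first case of Theorem 5.1, $d^{ck}$ independent fits cannot replace this short sequential computation.

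## 6 Conclusions and Limitations

Sampling and voting remove the irrepresentable condition at sample size of order $k\log d$. On well-conditioned Gaussian designs in the regime of (4), the worst-case signal threshold is $\sigma\sqrt{k\log d/n}$ up to constants. Reaching it requires penalties that vary by a factor of order $\sqrt k$ and a voting threshold tending to one.

The necessary number of runs is determined only up to a factor $k^{1/r}\log d$, and only for $n\asymp k\log d$. The lower bounds assume admissible, independent weights and $n\le d^{1/4}$. The tuning (2) uses bounds on $k$ and $\phi$. We have not optimized the constants or run experiments, so the results do not locate these effects at small sample sizes.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 4.1

We first bound the error of a single run.

**Lemma A.1.** Let $I$ be good, let the penalties be finite, and put $B=\|\ell_S\|_2/\lambda$. If $m-1\ge64B^2/\phi$, every minimizer of (1) satisfies
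$$\|\hat w-w^*\|_2\le\frac{4\lambda B}\phi,\qquad \frac1{n_0}\|X_I^\top(y_I-X_I\hat w)\|_\infty\le\frac\lambda2+\frac{4\lambda B}{\sqrt\phi}.$$

*Proof.* Let $\delta=\hat w-w^*$, $\hat\Sigma=X_I^\top X_I/n_0$ and $Q=\delta^\top\hat\Sigma\delta$. By optimality,
$$(\hat\Sigma\delta)_j=X_{I,j}^\top\epsilon_I/n_0-\ell_jz_j$$
for a subgradient $z$ of $\|\cdot\|_1$ at $\hat w$. For $j\notin S$ we have $z_j\delta_j=|\delta_j|$. Multiplying by $\delta_j$, summing, and using $\ell_j\ge\lambda$ gives
$$Q\le\frac\lambda2\|\delta\|_1+\sum_{j\in S}\ell_j|\delta_j|-\lambda\|\delta_{S^c}\|_1.$$
Therefore
$$Q+\frac\lambda2\|\delta\|_1\le\sum_{j\in S}(\lambda+\ell_j)|\delta_j|\le2\lambda B\|\delta\|_2.\tag{5}$$
In particular, $\|\delta\|_1\le4B\|\delta\|_2$. Lemma C.1, applied to $\hat\Sigma-\phi I$, yields
$$Q\ge\phi\|\delta\|_2^2-\frac{32B^2}{m-1}\|\delta\|_2^2\ge\frac\phi2\|\delta\|_2^2.$$
With (5), this gives $\|\delta\|_2\le4\lambda B/\phi$ and $Q\le8\lambda^2B^2/\phi$. Finally, Cauchy–Schwarz gives
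$$|X_{I,j}^\top(y_I-X_I\hat w)|/n_0\le\lambda/2+\sqrt{2Q}.\qquad\square$$

*Proof of Theorem 4.1.* Consider a run with a good subsample, and let $K$ be the number of challenged variables in $S$.

If $K\le r$, then $B^2\le k+25rk/\phi\le26rk/\phi$. The choice of $m$ makes Lemma A.1 applicable, and
$$\|\hat w-w^*\|_2\le4\sqrt{26}\,\phi^{-3/2}\sqrt{rk}\,\lambda<21\,\phi^{-3/2}\sqrt{rk}\,\lambda.$$
Every coefficient of at least the stated size is then selected.

If $K=0$, then $B\le\sqrt k$, and the second bound of Lemma A.1 is strictly less than $5\lambda\sqrt{k/\phi}=\lambda/\alpha$. By the optimality conditions, no challenged variable is selected.

We now count runs. For $j\notin S$, let $E_j$ be the event that $j$ is challenged and $K=0$. Then
$$\mathbb P(E_j)\ge q(1-kq)\ge\frac{3q}4,\qquad \mathbb P(K>r)\le\frac{(kq)^{r+1}}{(r+1)!}=\frac{4^{-r}q}{(r+1)!}\le\frac q8.$$
These events depend only on the weights, so they are independent across runs. Chernoff's bound gives the first two statements below, and Markov's inequality gives the third.

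- For each $j\notin S$, the event $E_j$ occurs in more than $9Nq/16$ runs, except with probability $e^{-3Nq/128}\le e^{-Nq/50}$.
- The event $K>r$ occurs in at most $7Nq/16$ runs, except with probability $(2e/7)^{7Nq/16}\le e^{-Nq/50}$.
- At most $Nq/16$ subsamples are not good, except with probability $16\zeta/q$.

When all of these hold, each $j\notin S$ is rejected in more than $Nq/2$ runs, and each large coefficient is rejected in at most $Nq/2$ runs. Since $\pi=1-q/2$, both inclusions follow. $\square$

### A.2 Proof of Corollary 4.2

The subsample consists of $n_0$ i.i.d. observations. By a chi-square tail bound, the first condition for goodness fails with probability at most $de^{-n_0/8}$.

For large $C$ we have $m\le n_0/16$. Apply Fact C.3 with $x=\sqrt{n_0}/4$ to each whitened set of $\min(m,d)$ columns. The second condition, with $\phi=\kappa/4$, then fails with probability at most $d^me^{-n_0/32}$.

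Given a design satisfying the first condition, the third fails with probability at most
$$2d\exp\big(-n_0\lambda^2/(16\sigma^2)\big)=2d^{-8}.$$
Thus $\zeta\le4d^{-8}$ for large $C$. Since $q\ge1/(4d^2)$ and $Nq/50\ge2\log d$, Theorem 4.1 gives the claim. $\square$

## Appendix B: Proofs for Section 5

**Notation.** A single run sees an i.i.d. sample of size $n_0$ from (3). The hypotheses of Theorem 5.1 remain valid with $n_0$ in place of $n$, after dividing $C$ by three in the lower bound on $n$. When analyzing a run, we therefore write $n,X,y$ for $n_0,X_I,y_I$. Probabilities are over both the data and the weights.

We fix $\theta\in(0,1]$, which will be either $1$ or $(1-\pi_0)/4$, and take $C$ large in terms of $\theta$. An event is *negligible* if its probability is at most $d^{-c'k}$, where $c'>0$ depends only on $\theta$. Recall that $s\in\{k-1,k\}$ and $a\le\sigma\le b$. Put
$$\tilde\epsilon=aX_{s+1}+\epsilon,\qquad R=\min\big\{b\sqrt s,\ \lambda\sqrt{n/\log d}\big\},\qquad c_0=10^{-4}.$$

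For $U\subseteq[d]$, let $\hat w^U$ minimize (1) subject to $w_U=0$, and let $v^U=(y-X\hat w^U)/n$. Strict convexity of the loss in $Xw$ makes $v^U$ unique. For $j\notin U$, optimality gives
$$|X_j^\top v^U|\le\ell_j,\qquad X_j^\top v^U=\ell_j\operatorname{sign}(\hat w_j^U)\ \text{ if }\hat w_j^U\ne0.\tag{6}$$

Define the leave-one-out *score* $T_j=|X_j^\top v^{\{j\}}|$. We use the standard implications
$$T_j>\ell_j\ \Longrightarrow\ j\text{ is selected}\ \Longrightarrow\ T_j\ge\ell_j.\tag{7}$$
Indeed, if $j$ is not selected, then $v^\emptyset=v^{\{j\}}$ and (6) gives $T_j\le\ell_j$. If $T_j<\ell_j$, then $\hat w^{\{j\}}$ satisfies all the optimality conditions of (1). Hence $v^\emptyset=v^{\{j\}}$, and (6) rules out selecting $j$.

### B.1 Bounding the Residual

Let $G=[X_1,\dots,X_{d-1},\epsilon/\sigma]$, a standard Gaussian matrix, and let $J=\{j:s+2\le j<d,\ \xi_j\ge1/2\}$. Let $\mathcal G$ be the event that the following hold.

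- (G1) The matrix with columns $(X_j)_{j\in A}$ has operator norm at most $2\sqrt n$, and $\|\tilde\epsilon\|_2\le2\sqrt{n(a^2+\sigma^2)}\le3\sigma\sqrt n$.
- (G2) For all $u$, $\ \|Gu\|_2/\sqrt n\ge\frac14\|u\|_2-9\sqrt{\log d/n}\,\|u\|_1$.
- (G3) For all $v$, $\ \max_{j\in J}|X_j^\top v|\ge\frac14\sqrt{\log d}\,\|v\|_2$.

By admissibility and Chernoff's bound, $|J|\ge\sqrt d/4$ except with probability $e^{-\sqrt d/16}$. The set $J$ is independent of the design. Lemma C.2 and Facts C.3 and C.4 therefore show that $\mathcal G^c$ is negligible.

**Lemma B.1.** On $\mathcal G$, for every $U\subseteq A\cup\{s+1,d\}$,
$$\|v^U\|_2\le\frac{8R}{\sqrt n},\qquad \sum_{j\in A}(X_j^\top v^U)^2\le256R^2.$$
In particular, at most $256R^2/t^2$ indices $j\in A$ have both $\hat w_j^U\ne0$ and $\ell_j\ge t$.

*Proof.* For $j\in J$, (6) gives $|X_j^\top v^U|\le2\lambda$. By (G3), $\|v^U\|_2\le8\lambda/\sqrt{\log d}$. Comparing the objective with its value at zero gives
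$$\|v^U\|_2\le\|y\|_2/n\le5b\sqrt{s/n}.$$
Together these prove the first bound. The second follows from (G1), and the last claim from (6). $\square$

### B.2 Bounding the Scores

For a deterministic $t\in[\lambda,\infty]$, put
$$h=\min\{t,R/\sqrt s\},\qquad \tau(\theta,t)=c_0\theta\sqrt s\,h=c_0\theta\min\{\sqrt s\,t,\ R\}.$$
Since $t\ge\lambda$ and $n\ge s\log d$,
$$R\sqrt{\log d/n}\le h\le b.\tag{8}$$

**Lemma B.2 (The decoy has a large score).** Outside a negligible event, if at least $\theta s$ indices in $A$ have $\ell_j\ge t$, then $T_d>\tau(\theta,t)$.

*Proof.* Work on $\mathcal G$, and let $H$ be the set of these indices.

**Step 1: every fit without the decoy is costly.** We claim that each $w$ with $w_d=0$ satisfies
$$F(w):=\frac1n\|y-Xw\|_2^2+\sum_j\ell_j|w_j|\ \ge\ \frac{\theta sbh}{2304}.\tag{9}$$
If $|w_j|\ge b/2$ for at least half of $H$, the penalty alone is at least $\theta sbt/4$, which suffices.

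Otherwise, write $y-Xw=Gu$ with $u=(w_1^*-w_1,\dots,w_{d-1}^*-w_{d-1},\sigma)$. Then
$$\|u\|_2\ge\frac{b\sqrt{\theta s}}3,\qquad \|u\|_1\le\sqrt{s+2}\,\|u\|_2+\|w\|_1.$$
For large $C$ we have $9\sqrt{(s+2)\log d/n}\le1/8$, so (G2) gives
$$\frac{\|y-Xw\|_2}{\sqrt n}+9\sqrt{\frac{\log d}n}\,\|w\|_1\ge\frac{\|u\|_2}8\ge\frac{b\sqrt{\theta s}}{24}.$$
One of the two terms on the left is at least $b\sqrt{\theta s}/48$. If it is the first, then $F(w)\ge\theta sb^2/2304$, and (9) follows from $h\le b$. If it is the second, then
$$F(w)\ge\lambda\|w\|_1\ge\frac{Rb\sqrt{\theta s}}{432}\ge\frac{\theta sbh}{432}.$$
This proves (9).

**Step 2: the cost appears in the score.** Let $v=v^{\{d\}}$. By (6),
$$y^\top v=(y-X\hat w^{\{d\}})^\top v+(\hat w^{\{d\}})^\top X^\top v=F(\hat w^{\{d\}}).$$
By (3),
$$\sqrt2\,X_d^\top v=\frac{y^\top v-\tilde\epsilon^\top v}{b\sqrt s}+Z^\top v.$$
Lemma B.1 and (8) give $\|v\|_2\le8h/\sqrt{\log d}$. Using (G1) and the condition on $b$ in (4),
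$$\frac{|\tilde\epsilon^\top v|}{b\sqrt s}\le\frac{24\sigma\sqrt n\,h}{b\sqrt{s\log d}}\le24\sqrt{k/s}\,h\le34h.$$
The vector $v$ is independent of $Z$, so $Z^\top v=\|v\|_2\,g$ for a standard normal $g$. Outside a negligible event, $|g|\le10^{-5}\theta\sqrt{s\log d}$. Hence
$$\sqrt2\,X_d^\top v\ge\frac{y^\top v}{b\sqrt s}-34h-8\cdot10^{-5}\theta\sqrt s\,h.\tag{10}$$
Take $C$ large enough that $\theta\sqrt s\ge10^6$. By (9), the right side exceeds $3\cdot10^{-4}\theta\sqrt s\,h$, which proves the lemma. $\square$

**Lemma B.3 (A weak variable has a small score).** If $a\le10^{-6}\sigma\sqrt{k\log d/n}$, then $T_{s+1}\le\tau(1,\lambda)$ outside a negligible event.

*Proof.* The vector $v=v^{\{s+1\}}$ depends on $(X_{s+1},\epsilon)$ only through $\tilde\epsilon$. Gaussian conditioning gives
$$X_{s+1}=\frac a{a^2+\sigma^2}\tilde\epsilon+\frac\sigma{\sqrt{a^2+\sigma^2}}Z',$$
where $Z'$ is standard Gaussian and independent of $\tilde\epsilon$, the other columns and the weights. On $\mathcal G$ it follows that
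$$T_{s+1}\le\frac{8R}{\sqrt n}\Big(\frac{2a\sqrt n}\sigma+|g|\Big)$$
for a standard normal $g$. Outside a negligible event, $|g|\le10^{-6}\sqrt{k\log d}$. By (8) with $t=\lambda$,
$$T_{s+1}\le24\cdot10^{-6}\sqrt k\,h\le c_0\sqrt s\,h.\qquad\square$$

**Lemma B.4 (Omitted variables mask one another).** Let $L=\lceil(24/(c_0\theta))^2\rceil$. Outside a negligible event, if $\hat w^{\{1\}}$ vanishes on at least $L$ indices of $A$, then $T_1\le c_0\theta R$.

*Proof.* Fix $U\subseteq A$ with $1\in U$ and $|U|=L$, and let $M_U=\sum_{j\in U}X_j$. Both $y$ and $X_d$ depend on the columns in $U$ only through $M_U$, so the same is true of $v^U$. Thus $X_1-M_U/L\sim\mathcal N(0,(1-1/L)I_n)$ is independent of $v^U$.

On $\mathcal G$ we have $\|M_U\|_2\le2\sqrt{nL}$. For a standard normal $g_U$, this gives
$$|X_1^\top v^U|\le\frac{8R}{\sqrt n}\Big(2\sqrt{\frac nL}+|g_U|\Big).$$
The event that $|g_U|>\sqrt{n/L}$ for some $U$ has probability at most $2s^Le^{-n/(2L)}$, which is negligible. Outside it, $|X_1^\top v^U|\le24R/\sqrt L\le c_0\theta R$ for all such $U$.

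Under the hypothesis, $\hat w^{\{1\}}$ vanishes on one of these sets $U$. It then also solves the problem constrained by $w_U=0$, so $v^{\{1\}}=v^U$. $\square$

### B.3 Proof of Theorem 5.1

The following comparison turns statements about one run into statements about the vote.

**Lemma B.5.** Fix $j\in S$ and a deterministic $\tau$. Suppose that, except with probability $\eta$, a run satisfies both
$$j\text{ is selected}\ \Rightarrow\ \ell_j\le\tau,\qquad\qquad \ell_d\le\tau\ \Rightarrow\ d\text{ is selected}.\tag{11}$$
Then the probability that some threshold gives $\hat S_\pi=S$ is at most $1/2+N\eta$.

*Proof.* Let $B_j$ and $B_d$ count the runs with $\ell_j\le\tau$ and $\ell_d\le\tau$, respectively. These counts are i.i.d., so $\mathbb P(B_j>B_d)\le1/2$. Except with probability $N\eta$, we have $NV_j\le B_j$ and $NV_d\ge B_d$. Exact recovery requires $V_j>V_d$. $\square$

By (7), the first implication in (11) holds if $T_j\le\tau$, and the second holds if $T_d>\tau$. In each case below, the budget on $N$ gives $N\eta\le1/6$ once $c$ is small and $C$ is large.

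**Case 1.** Take $\theta=1$, $\tau=\tau(1,\lambda)$ and $j=s+1$. Every penalty is at least $\lambda$, so Lemma B.2 applies. Together with Lemma B.3, it gives (11) outside a negligible event.

**Case 2.** Take $\theta=1$, $\tau=\tau(1,\lambda)$ and $j=1$. Lemma B.2 gives the second implication.

If $\sqrt s\lambda\le32R$, then $\tau\ge c_0\sqrt s\lambda/32$. For $C\ge32/c_0$ every penalty is at most $\tau$, so the first implication is automatic.

If $\sqrt s\lambda>32R$, then $\tau=c_0R$. By Lemma B.1, $\hat w^{\{1\}}$ has at most $256R^2/\lambda^2<s/4$ nonzero entries in $A$. Lemma B.4 then gives $T_1\le\tau$ outside a negligible event.

**Case 3.** Let $\gamma=(1-\pi_0)/2$ and $\theta=\gamma/2$. Choose a quantile $t\in[\lambda,\infty]$ with
$$\mathbb P(\ell_1>t)\le\gamma\le\mathbb P(\ell_1\ge t).$$
Except with probability $e^{-\gamma s/8}$, at least $\theta s$ indices in $A$ have penalty at least $t$. We add this exception to $\eta$. Lemma B.2 then gives $T_d>\tau:=\tau(\theta,t)$.

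Suppose $\tau\ge t$. Then the decoy is selected whenever $\ell_d\le t$. By Markov's inequality, with probability at least $1/2$ the fraction of runs with $\ell_d>t$ is at most $2\gamma$. So $V_d\ge\pi_0$ with probability at least $1/2-N\eta$, and every allowed threshold keeps the decoy.

Suppose $\tau<t$. Since $c_0\theta\sqrt s\ge1$, we must have $\tau=c_0\theta R$. By Lemma B.1, at most $256/(c_0\theta)^2$ of the indices in $A$ with penalty at least $t$ are nonzero in $\hat w^{\{1\}}$. For large $C$, at least $L$ of them are therefore zero. Lemma B.4 gives $T_1\le\tau$, and Lemma B.5 applies.

**Case 4.** Take $\theta=1$, $\tau=\tau(1,\lambda)$ and $j=1$. Lemma B.2 again gives the second implication. By (8), $\tau^2\ge c_0^2R^2s\log d/n$. On $\mathcal G$, Lemma B.1 shows that at most $256n/(c_0^2s\log d)$ indices $i\in A$ have $|X_i^\top v^\emptyset|>\tau$.

The joint law is invariant under permutations of $A$, so
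$$\mathbb P\big(|X_1^\top v^\emptyset|>\tau\big)\le\frac{256\,n}{c_0^2s^2\log d}+\mathbb P(\mathcal G^c).$$
By (6), this bounds the probability that the first implication fails. Lemma B.5 completes the proof. $\square$

**Grids.** For a grid $\Lambda$, take the union bound over all $N|\Lambda|$ fits and maximize $B_j$ and $B_d$ over the grid. The two maxima are still i.i.d. In Case 3, either some grid point has $\tau\ge t$ and keeps the decoy, or the comparison applies at every grid point.

### B.4 Proof of Proposition 5.2

Here $n$ is the full sample size. Let $\omega_i$ be the bootstrap multiplicities and $I=\{i:\omega_i\ge1\}$. Since $\mathbb E|I|\ge(1-1/e)n$, the bounded differences inequality gives $|I|\ge n/2$ outside a negligible event.

Condition on such multiplicities. Define $\mathcal G$, $F$ and $h$ from the $|I|$ distinct observations, with $\theta=1$ and $t=\lambda$. Since $\lambda\le b$, we have $h=\lambda$.

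Let $\hat w$ be the bootstrap Lasso fit constrained by $w_d=0$, and put $v_i=\omega_i(y-X\hat w)_i/n$ for $i\in I$. Relations (6) and (7) hold with this weighted residual, which is independent of $Z$. On $\mathcal G$, (G3) gives $\|v\|_2\le8h/\sqrt{\log d}$, so the derivation of (10) applies. Moreover, by (9),
$$y_I^\top v=\frac1n\sum_{i\in I}\omega_i(y-X\hat w)_i^2+\lambda\|\hat w\|_1\ge\frac12F(\hat w)\ge\frac{sb\lambda}{4608}.$$
Substituting into (10) gives $T_d>c_0\sqrt s\lambda/2>\lambda$ outside a negligible event. The decoy is therefore selected, and a union bound over the resamples finishes the proof. $\square$

## Appendix C: Technical Results

**Lemma C.1 (Transfer principle; see Oliveira, 2016).** Let $M$ be symmetric with $M_{jj}\le2$, and let $m\ge2$. If $u^\top Mu\ge0$ for every $u$ with at most $m$ nonzero entries, then $u^\top Mu\ge-2\|u\|_1^2/(m-1)$ for every $u$.

*Proof.* Let $u\ne0$. Draw $m$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. Their average $\bar u$ has at most $m$ nonzero entries, so
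$$0\le\mathbb E[\bar u^\top M\bar u]\le\Big(1-\frac1m\Big)u^\top Mu+\frac{2\|u\|_1^2}m.\qquad\square$$

**Lemma C.2 (Random polytope bound).** Suppose that $d$ is large and $C\log d\le n\le d^{1/4}$. Let $g_1,\dots,g_M$ be independent $\mathcal N(0,I_n)$ vectors, where $\sqrt d/4\le M\le d$. With probability at least $1-e^{-n/4}$,
$$\max_j|g_j^\top v|\ge\tfrac14\sqrt{\log d}\,\|v\|_2\quad\text{for all }v.$$

*Proof.* For large $d$, a standard normal exceeds $\frac13\sqrt{\log d}$ in absolute value with probability at least $d^{-1/8}$. For a fixed unit vector $v$, therefore,
$$\mathbb P\Big(\max_j|g_j^\top v|<\tfrac13\sqrt{\log d}\Big)\le\exp(-d^{3/8}/4).$$
Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n\le\exp(d^{1/4}\log d)$ points. The total failure probability is at most $e^{-n}$.

Except with probability $de^{-n/2}$, every $\|g_j\|_2$ is at most $2\sqrt n$. Passing from the net to the sphere then loses at most $2/\sqrt n\le\frac1{12}\sqrt{\log d}$. $\square$

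**Fact C.3 (Davidson and Szarek, 2001, Theorem II.13).** Let $G$ be an $n\times m$ standard Gaussian matrix with $m\le n$, and let $x\ge0$. Each of the events $\sigma_{\max}(G)>\sqrt n+\sqrt m+x$ and $\sigma_{\min}(G)<\sqrt n-\sqrt m-x$ has probability at most $e^{-x^2/2}$.

**Fact C.4 (Raskutti et al., 2010, Theorem 1, identity covariance).** There are absolute constants $c_1,c_2>0$ such that an $n\times d$ standard Gaussian matrix $G$ satisfies
$$\frac{\|Gu\|_2}{\sqrt n}\ge\frac14\|u\|_2-9\sqrt{\frac{\log d}n}\,\|u\|_1\quad\text{for all }u\in\mathbb R^d$$
with probability at least $1-c_1e^{-c_2n}$.
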